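# Sensorless Manipulability of Interactive Lagrangian Systems With Unknown Gravity

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines when a Lagrangian system with unknown parameters and no force sensor can separate its own weight from the torque of an operator who never lets go. We consider fully actuated rigid systems whose dynamics are affine in the parameters and analytic and periodic in the configuration, as for revolute arms. External torques have bounded size and bounded variation per unit time. With exact position and velocity measurements, we ask for a controller that lets a spring-damper operator place the system anywhere with vanishing holding torque, despite transient disturbances. Such a controller exists if and only if the inertia matrix determines the gravitational torque. For a serial arm with all inertial parameters unknown and distinct first two axes, this holds exactly when the first axis is vertical and the second does not meet it. Under this condition, probing with vanishing amplitude and growing frequency gives exponentially convergent gravity compensation during contact. In experiments of bounded amplitude, with torque variation $\Omega$ per unit time and measurement error $\nu$, the optimal estimation error is of order $1/\Omega+\sqrt\nu$. If the condition fails, gravity can be learned exactly when the operator's duty ratio is restricted to less than one half. For systems satisfying the condition, we also obtain drift-free consensus in free motion over jointly rooted networks with bounded delays, and exact static torque reflection in teleoperation.

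## I. Introduction

A hand-guided robot should give way when pushed and stay where it is left. Wang [1] formalized the first requirement as infinite manipulability, meaning an infinite gain from the operator's torque to the position. That paper combined the Slotine–Li law [3] with dynamic feedback, obtaining adaptive controllers for teaching operation, for networks with switching topology, and for teleoperation with unknown time-varying delay.

Uncertain gravity is a stated motivation for adaptation in [1], yet it is the case that remains unresolved. Static torque reflection in [1] holds only up to the gravity estimation errors. The corresponding results in the sequel [2] assume that gravity is compensated beforehand. The difficulty is that a robot at rest reveals only the difference between its weight and the external torque. An adaptation law that cancels the former therefore tends to cancel the latter. We show that this happens for the controller of [1]. A related effect of gravity on an earlier adaptive teleoperator was found in [4].

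Existing approaches separate the two torques by using additional information. Momentum observers [5] and recent sensorless systems [6], [7] subtract a previously identified or learned model. Identification in contact is possible after projecting out known contact directions [8]. Instrumental variables accommodate disturbances under conditions on excitation and correlation [9]. These results do not tell us whether any controller can succeed when the model is unknown and the operator acts on all joints at all times.

In this paper, we answer that question for the systems and torques specified in Sec. II. An operator can imitate a weight, but a torque of bounded variation cannot imitate an inertia at arbitrarily high frequency. We prove that this is the only information that survives permanent contact, and that all of it can be extracted. Thus teaching without a holding torque is possible if and only if inertia determines gravity (Theorems 1 and 5). The necessity covers all deterministic causal controllers. The sufficiency uses no excitation assumption on the motion and no known bound on the parameters or the operator.

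We then find the optimal accuracy under limited actuation and sensing (Theorems 3 and 4), the sharp duty-ratio threshold for the remaining systems (Theorem 6), and the geometric form of the condition for serial arms (Theorem 7). Theorems 8 and 9 apply the construction to the network and teleoperation problems of [1].

Several ingredients have earlier origins. The parameters that affect a robot's dynamics are the subject of base parameter theory [10], [11]. In particular, [11] characterizes the parameter changes that preserve kinetic energy, and its two-link examples contain special cases of the calculation in Theorem 7. Reading an input gain from a high-frequency ripple is the principle of signal injection [12]. Probing with decaying amplitude and growing frequency is used in extremum seeking [13]. The threshold one half follows the majority principle familiar from secure estimation [14]. The main new technical step is to show that a small probing torque makes the configurations informative regardless of what an admissible operator does.

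## II. Preliminaries

### A. Equations of Motion and External Torques

Consider
$$
M_\vartheta(q)\ddot q+C_\vartheta(q,\dot q)\dot q+g_\vartheta(q)=\tau+f, \tag{1}
$$
where $q\in\mathbb R^m$, $\tau$ is the control torque, and $f$ is the unmeasured external torque. The unknown parameter $\vartheta$ belongs to a nonempty open set $\Theta\subset\mathbb R^p$. We omit the subscript for the true parameter. The following properties are assumed throughout.

*Property 1:* For $\vartheta\in\Theta$, $M_\vartheta$ is symmetric positive definite. The matrix $C_\vartheta$ is formed from its Christoffel symbols, so that $\dot M_\vartheta=C_\vartheta+C_\vartheta^T$.

*Property 2:* The model is a known affine function of $\vartheta\in\mathbb R^p$. We write $M[\Delta]=M_{\vartheta+\Delta}-M_\vartheta$, and similarly $C[\Delta]$ and $g[\Delta]$. Moreover, $g[\Delta]=\nabla(\Phi^T\Delta)$ for a map $\Phi:\mathbb R^m\to\mathbb R^p$.

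*Property 3:* The entries of $M_\vartheta$ and $g_\vartheta$ are real analytic and $2\pi$-periodic in each coordinate of $q$.

Rigid serial arms with revolute joints have these properties. We use $|\cdot|$ for the Euclidean and operator norms. For $H\in\{M,g\}$, put
$$
\mathcal K_H=\{\Delta:H[\Delta]\equiv0\},\qquad |\Delta|_H=\operatorname{dist}(\Delta,\mathcal K_H).
$$

The interval $[k,k+1)$ is called *epoch* $k$. Define
$$
\|f\|_I=\sup_I|f|+\operatorname{Var}_I f,\qquad \|f\|=\sup_{k\ge0}\|f\|_{[k,k+1)},
$$
where Var denotes total variation. A signal is *admissible* if $\|f\|<\infty$. It may have jumps and need not vanish at any time. The $\mathcal L_2$ norm is written $\|f\|_2$.

The notation $X\lesssim Y$ means that $X\le cY$, with a constant depending on the model, $\vartheta$, and the fixed design gains. In bounds stated as functions of time, the constant may also depend on the initial state and on bounds for the external signals.

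### B. Auxiliary Lemmas

Fix positive, rationally independent numbers $\omega_1,\dots,\omega_m$, and let
$$
\rho(x)=(\sin\omega_1x,\dots,\sin\omega_mx)^T.
$$
The first lemma shows that a small copy of $\rho$ is exciting even when it is carried along by a much larger unknown motion.

*Lemma 1:* There are an integer $r\ge1$ and a constant $c>0$ with the following property. Let $0<\sigma\le c$, let $q_0$ and $x_0$ be arbitrary, and let
$$
Q(x)=q_0+xv_1+x^2v_2+B[\rho(x_0+x)+e(x)],\qquad 0\le x\le1.
$$
Suppose that $|v_1|+|v_2|+|B|\le\sigma^{1/2}$, that $|B^{-1}|\le\sigma^{-3}$, and that $e$ is measurable with $|e|\le c$. Then, for $H\in\{M,g\}$ and every $\Delta$,
$$
\int_0^1|H[\Delta](Q(x))|\,dx\ge c\,\sigma^{3r}|\Delta|_H. \tag{2}
$$

*Proof:* It suffices to consider unit vectors $\Delta\in\mathcal K_H^\perp$. By analyticity, some derivative of $H[\Delta]$, possibly of order zero, is nonzero at $q_0$. Modulo periodicity, the pairs $(q_0,\Delta)$ form a compact set. Hence there is an $r$ for which the vector of derivatives of order at most $r$ is uniformly bounded away from zero.

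Let $T$ be the Taylor polynomial of degree $6r$ of $H[\Delta](q_0+\cdot)$, and put
$$
F(x,y)=T(xv_1+x^2v_2+By).
$$
This polynomial has degree at most $12r$. Let $\mathcal N(F)$ be the norm of its coefficient vector. We have $F(0,y)=T(By)$, and the image of the unit ball under $B$ contains the ball of radius $\sigma^3$. Equivalence of norms on polynomials of bounded degree therefore gives $\mathcal N(F)\gtrsim\sigma^{3r}$.

Next let $\rho_\phi$ have components $\sin(\omega_ix+\phi_i)$. No nonzero polynomial $F$ vanishes on the arc $(x,\rho_\phi(x))$, $0\le x\le1$. If one did, it would vanish for all real $x$ by analyticity. Write it as $\sum_{j\le l}x^jF_j(y)$ with $F_l\ne0$. Division by $x^l$ gives $F_l(\rho_\phi(x))\to0$ as $x\to\infty$. Every tail of $\rho_\phi$ is dense in $[-1,1]^m$ by Kronecker's theorem, so $F_l=0$, a contradiction.

Compactness in the phases and the normalized coefficients now yields
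$$
\int_0^1|F(x,\rho(x_0+x))|\,dx\gtrsim\mathcal N(F).
$$
Inserting $e$ changes the integral by $O(\mathcal N(F)\sup|e|)$. Replacing $T$ by the original function changes it by $O(\sigma^{3r+1/2})$. Both errors are absorbed when $c$ is small. ∎

The other two lemmas are standard in substance; see [15] and [16], respectively. We prove the forms that we need.

*Lemma 2:* Let $D$ and $K_P$ be symmetric positive definite, and let $\tilde q=q-q_h$ with $q_h$ constant. Suppose that
$$
M\ddot q+C\dot q+D\dot q+K_P\tilde q=w,
$$
where $w$ is bounded and $\int_t^{t+1}|w|\to0$. Then $\tilde q\to0$ and $\dot q\to0$.

*Proof:* Put $\psi=\tilde q/\sqrt{1+|\tilde q|^2}$ and
$$
V=\tfrac12\dot q^TM\dot q+\tfrac12\tilde q^TK_P\tilde q+\epsilon\psi^TM\dot q.
$$
We have $|\psi|\le\min(1,|\tilde q|)$, $|\dot\psi|\le|\dot q|$, and $|C|\lesssim|\dot q|$. For small $\epsilon>0$, it follows that $V$ is comparable to $|\dot q|^2+|\tilde q|^2$ and that
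$$
\dot V\le-c_1\big(|\dot q|^2+|\tilde q||\psi|\big)+c_2\big(|w|+|w|^2\big).
$$
The first bracket is radially unbounded, so $V$ is bounded. On a bounded set the inequality becomes $\dot V\le-c_3V+c_4|w|$. Hence $V\to0$. ∎

For networks, let the weights $w_{ij}(t)\ge0$ take finitely many values. They are constant on consecutive intervals whose lengths are bounded below. We call the network *jointly rooted* if these intervals can be grouped into consecutive blocks of bounded length, such that in the union graph of each block some vertex can pass information to all others.

*Lemma 3:* On a jointly rooted network of $n$ vertices with delays $0\le T_{ij}(t)\le\bar T$, consider
$$
\dot y_i=-\sum_jw_{ij}(t)[y_i-y_j(t-T_{ij}(t))]+\zeta_i. \tag{3}
$$
Then $|y(t)|\lesssim1+\int_0^t|\zeta|$. If $\zeta$ is bounded, so is $\dot y$. If $\zeta$ is integrable, all $y_i$ converge to one constant.

*Proof:* We treat each coordinate separately. Let $D(t)$ be the length of the smallest interval containing all $y_i$ over $[t-\bar T,t]$. By the maximum principle, these intervals are nested when $\zeta=0$. For the same reason, the input changes a solution by at most $\int|\zeta|$. This gives the first claim.

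For $\zeta=0$, normalize the interval at time $t$ to $[0,1]$. Within a bounded time, choose $n^2$ blocks separated from $t$ and from each other by at least $\bar T$. One vertex is a root in $n$ of them. Replacing $y$ by $1-y$ if necessary, we may assume that its value at $t$ is at least $1/2$.

If $\bar w$ bounds the row sums, then $\dot y_i\ge-\bar wy_i+w_{ij}y_j(t-T_{ij})$ for every $j$. Thus a positive lower bound at a vertex persists, up to a fixed factor, over bounded times. In each of the $n$ blocks it passes to a further vertex, until all are reached.

Consequently, for fixed $T_*$ and $\beta<1$, the forced system satisfies
$$
D(t+T_*)\le\beta D(t)+2\int_t^{t+T_*}|\zeta|.
$$
So $D$ is bounded for bounded $\zeta$, and is integrable and tends to zero for integrable $\zeta$. Finally, $|\dot y_i|\le\bar wD+|\zeta_i|$. ∎

## III. Manipulability Under Unknown Gravity

A loaded slider illustrates the problem:
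$$
\vartheta_1\ddot q+\vartheta_2=\tau+f.
$$
Adding the same constant to the load $\vartheta_2$ and to $f$ changes no measurement. If the two parameters are unrelated, a sustained push is therefore indistinguishable from a load. If $\vartheta_2$ is the weight of the mass $\vartheta_1$, however, the controller can weigh the slider by shaking it.

To pose the general question, let a *controller* be any deterministic rule that assigns $\tau(t)$ from $t$ and the history of $(q,\dot q)$ on $[0,t]$. It may use the model, but neither $\vartheta$ nor $f$. Fix symmetric positive definite $K_P$ and $K_D$, and consider the operator
$$
f=-K_D\dot q-K_P(q-q_h)+w(t). \tag{4}
$$
Here $w$ is a *transient*, meaning an admissible signal with $\int_t^{t+1}|w|\to0$. With $w=0$, this is the operator in the simulations of [1].

*Definition 1:*

1. A controller is *strongly manipulable* if the following holds for every $\vartheta\in\Theta$, initial state, target $q_h$, and $\epsilon>0$. Some admissible, compactly supported $f$ with $\|f\|_2<\epsilon$ makes $q$ converge to a point within $\epsilon$ of $q_h$.
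2. A controller is *teachable* if the following holds for every $\vartheta\in\Theta$, initial state, target $q_h$, and transient $w$. The closed loop with (4) has a solution on $[0,\infty)$, and every such solution satisfies $q\to q_h$ and $\dot q\to0$.

The first property implies the infinite gain required in [1]. The second says that the operator reaches the target and needs no torque to remain there.

*Definition 2:* *Inertia determines gravity* if
$$
M[\Delta]\equiv0\quad\Longrightarrow\quad g[\Delta]\equiv0. \tag{E}
$$
Equivalently, $\mathcal K_M\subset\mathcal K_g$, in which case $|\Delta|_g\le|\Delta|_M$.

*Theorem 1:* If a teachable controller exists, then (E) holds. Moreover, if $g_\vartheta(q_h)$ depends on $\vartheta$, every teachable controller has $\|\tau\|=\infty$ along its solutions with target $q_h$ and $w=0$.

*Proof:* Let $g[\Delta](q_h)\ne0$, and scale $\Delta$ so that $\vartheta+\Delta\in\Theta$. Take a solution for $\vartheta$ with target $q_h$ and $w=0$. The same pair $(q,\tau)$ is a closed-loop solution for $\vartheta+\Delta$ under the external torque
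$$
f+M[\Delta]\ddot q+C[\Delta]\dot q+g[\Delta](q). \tag{5}
$$
This torque has the form (4), with
$$
q_h'=q_h+K_P^{-1}g[\Delta](q_h),\qquad
w'=M[\Delta]\ddot q+C[\Delta]\dot q+g[\Delta](q)-g[\Delta](q_h).
$$
If $w'$ is a transient, teachability forces $q$ to converge both to $q_h$ and to $q_h'\ne q_h$, which is impossible.

If (E) fails, choose $\Delta\in\mathcal K_M$ and $q_h$ with $g[\Delta](q_h)\ne0$. Then $M[\Delta]$ and $C[\Delta]$ vanish. Since $\dot q$ is bounded, $w'$ is Lipschitz and tends to zero. It is therefore a transient, which proves the first claim.

For the second claim, suppose that $\|\tau\|<\infty$. By (1), $\ddot q$ is bounded, so $\dot q$ is Lipschitz. Using (1) again, $\ddot q$ is admissible. Dividing an epoch into $N$ equal parts gives
$$
\int_k^{k+1}|\ddot q|\le2N\sup_{[k,k+1]}|\dot q|+\|\ddot q\|/N.
$$
Let $k\to\infty$ and then $N\to\infty$. This shows that $w'$ is again a transient. ∎

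*Remark 1:* When gravity is uncertain, Theorem 1 excludes every time-invariant, locally Lipschitz, finite-dimensional controller whose state stays bounded. The growing probing frequency used below reflects this obstruction.

## IV. A Single Lagrangian System

### A. Gradient Adaptation

With positive gains $\alpha,\lambda_{\mathcal M}$ and symmetric positive definite $K,\Gamma$, the controller of [1] is
$$
\begin{aligned}
\dot z&=-\alpha\dot q+\lambda_{\mathcal M}s,& s&=\dot q-z,\\
\tau&=-Ks+M_{\hat\vartheta}\dot z+C_{\hat\vartheta}z+g_{\hat\vartheta},&\dot{\hat\vartheta}&=-\Gamma Y^Ts,
\end{aligned} \tag{6}
$$
where $Y\Delta=M[\Delta]\dot z+C[\Delta]z+g[\Delta]$. Write $\tilde\vartheta=\hat\vartheta-\vartheta$.

*Theorem 2:* Start (1), (6) with $\dot q=z=0$ and $\hat\vartheta=\vartheta$. If $\|f\|_2\le1$, then
$$
\sup_{t\ge0}|\Phi(q(t))-\Phi(q(0))|\lesssim\|f\|_2. \tag{7}
$$
With this initialization, the controller is therefore not strongly manipulable unless gravity is independent of $\vartheta$.

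*Proof:* Put $\epsilon=\|f\|_2$. The function $V=\frac12s^TMs+\frac12\tilde\vartheta^T\Gamma^{-1}\tilde\vartheta$ satisfies
$$
\dot V\le-\tfrac12s^TKs+\tfrac12f^TK^{-1}f.
$$
Also $\dot z=-\alpha z+(\lambda_{\mathcal M}-\alpha)s$. Hence $\tilde\vartheta=O(\epsilon)$ uniformly, and $s,z,\dot z,\dot q$ are $O(\epsilon)$ in both $\mathcal L_2$ and $\mathcal L_\infty$. We have
$$
Y^Ts=D\Phi(q)s+O\big((|\dot z|+|\dot q||z|)|s|\big),\qquad \lambda_{\mathcal M}s=\alpha\dot q+\dot z.
$$
Integrating the adaptation law gives
$$
-\lambda_{\mathcal M}\Gamma^{-1}\tilde\vartheta(t)=\alpha[\Phi(q(t))-\Phi(q(0))]+\int_0^tD\Phi(q)\dot z+O(\epsilon^2).
$$
The remaining integral is $O(\epsilon)$ by integration by parts. ∎

*Remark 2:* For the slider with diagonal $\Gamma$, the calculation is exact:
$$
\tilde\vartheta_2=-(\Gamma_{22}/\lambda_{\mathcal M})[z+\alpha(q-q(0))].
$$
After any bounded push of finite duration, $s$, $z$, and $\dot z$ tend to zero. Integrating $\vartheta_1\dot s+Ks=\tilde\vartheta_1\dot z+\tilde\vartheta_2$ over unit intervals, and using $\dot{\tilde\vartheta}_2\to0$, gives $\tilde\vartheta_2\to0$. The slider thus always returns to $q(0)$. Adaptation has created a spring, and the pure integration asserted in [1, Theorem 2] is lost. The proof there estimates the gain only from above, so it does not rule out this effect.

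### B. Identification During Contact

Consider one epoch $I$. Divide it into *windows* of length $\sigma$, and divide these into *cells* $I_j=[t_j,t_j+\delta)$. Both $1/\sigma$ and $\sigma/\delta$ are integers. Let $\varphi_i(x)=\sqrt2\sin(2\pi ix)$ for $i=1,\dots,m$. For $0<\eta\le1$, apply
$$
\tau=u+d,\qquad d(t)=\eta\,[\varphi(t/\delta)+\rho''(t/\sigma)], \tag{8}
$$
where $u$ is the rest of the control. The fast term measures the inertia at the current configuration. The slow term varies that configuration.

In this subsection, position and velocity are measured with errors of size at most $\nu\ge0$. Let $\bar q_j$ be the measured position at $t_j$, and let $\bar v$ be the measured velocity. Compute
$$
A_j=-\frac1{\eta\delta}\int_0^1\bar v(t_j+\delta x)\varphi'(x)^T\,dx. \tag{9}
$$
Let $\theta\in\mathcal K_M^\perp$ be the least-norm minimizer of the convex function
$$
J(\theta)=\delta\sum_j|M_\theta(\bar q_j)A_j-\mathrm{Id}|. \tag{10}
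$$
The minimum exists because it is a distance to an affine subspace in finite dimensions.

*Theorem 3:* There is a $\sigma_0>0$ with the following property. Consider any solution of (1), (8) on $I$, and let $L\ge1$ bound $\sup_I|\dot q|$ and $\|u+f\|_I$. If
$$
\sigma\le\sigma_0,\qquad L^3/\eta\le\sigma^{-1/2},\qquad\delta+\nu/\delta\le\sigma^3, \tag{11}
$$
then
$$
|\theta-\vartheta|_M\lesssim\sigma^{-3r-2}(\delta+\nu/\delta). \tag{12}
$$
Both $\sigma_0$ and the implied constant are uniform for $\vartheta$ in compact subsets of $\Theta$.

*Proof:* Write
$$
\ddot q=a+M^{-1}(q)d,\qquad a=M^{-1}(u+f-C\dot q-g).
$$
Then $|a|+|\ddot q|\lesssim L^2$. Since $C\dot q$ is quadratic in $\dot q$, every subinterval $I'$ satisfies
$$
\operatorname{Var}_{I'}a\lesssim\operatorname{Var}_{I'}(u+f)+L^3|I'|.
$$

We first bound the residual of the true parameter. Integration by parts gives
$$
A_j=\eta^{-1}\int_0^1\ddot q(t_j+\delta x)\varphi(x)^Tdx+O\big(\nu/(\eta\delta)\big).
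$$
Now $\int_0^1\varphi=0$ and $\int_0^1\varphi\varphi^T=\mathrm{Id}$. Over a cell, $M^{-1}(q)$ changes by $O(L\delta)$ and $\rho''(t/\sigma)$ changes by $O(\delta/\sigma)$. Using $L^3/\eta\le1/\sigma$, we obtain
$$
|A_j-M^{-1}(\bar q_j)|\lesssim\eta^{-1}\operatorname{Var}_{I_j}(u+f)+(\delta+\nu/\delta)/\sigma. \tag{13}
$$
Summing over the cells gives $J(\vartheta)\lesssim(\delta+\nu/\delta)/\sigma$.

We next establish excitation. Call a window $W=[t_*,t_*+\sigma)$ *calm* if $\operatorname{Var}_W(u+f)\le L\sigma$. At least one of the $1/\sigma$ windows is calm. On such a window,
$$
\ddot q=a(t_*)+M^{-1}(q(t_*))d+O(L^3\sigma).
$$
Put $B=\eta\sigma^2M^{-1}(q(t_*))$ and $x_0=t_*/\sigma$. Two integrations express $q(t_*+\sigma x)$ in the form of Lemma 1, with
$$
q_0=q(t_*)-B\rho(x_0),\qquad v_1=\sigma\dot q(t_*)-B\rho'(x_0),\qquad v_2=\tfrac12\sigma^2a(t_*).
$$
The error satisfies $|e|\lesssim L^3\sigma/\eta+\delta/\sigma$, where the last term comes from the fast probing.

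Replace $q$ by $\bar q_j$ on each cell. This adds $O((L\delta+\nu)/(\eta\sigma^2))$ to $e$. By (11),
$$
|e|\lesssim\sigma^{1/2},\qquad|v_1|+|v_2|+|B|\lesssim\sigma^{5/6},\qquad|B^{-1}|\lesssim\sigma^{-5/2}.
$$
Lemma 1 therefore applies if $\sigma_0$ is small. On every calm window,
$$
\delta\sum_{I_j\subset W}|H[\Delta](\bar q_j)|\gtrsim\sigma^{3r+1}|\Delta|_H,\qquad H\in\{M,g\}. \tag{14}
$$

On that window, the right side of (13) is $O(\sigma^{1/2})$, so the matrices $A_j$ have uniformly bounded inverses. Also, $J$ is invariant under translation by $\mathcal K_M$, so $J(\theta)\le J(\vartheta)$. It follows that
$$
\sigma^{3r+1}|\theta-\vartheta|_M\lesssim\delta\sum_j|M[\theta-\vartheta](\bar q_j)A_j|\le2J(\vartheta).
$$
This proves (12). ∎

The next theorem shows that the dependence on bandwidth and noise cannot be improved, however long the experiment lasts.

*Theorem 4:* Fix $\vartheta\in\Theta$ and $\Lambda>0$. There is a $c>0$ with the following property. Let $(q,\tau)$ solve (1) with $f=0$ and $|\tau|,|\dot q|\le\Lambda$, over any duration. Suppose that one of the following holds:

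1. $\|\tau\|\le\Omega$ with $\Omega\ge1$, and $|\Delta|\le c/\Omega$;
2. $0<\nu\le c$ and $|\Delta|\le c\sqrt\nu$.

Then the system with parameter $\vartheta+\Delta$, driven by $\tau$ and some $f$ with $\|f\|\le1$, produces the same measurements. The measurement errors are zero in the first case and at most $\nu$ in the second.

*Proof:* In the first case, (1) gives $\|\ddot q\|\lesssim\Omega$. The torque (5) thus has norm $O(\Omega|\Delta|)$.

In the second case, put $h=\sqrt\nu$. We construct the new trajectory $q+y$ by taking $f=M_{\vartheta+\Delta}(q+y)v$, where
$$
\dot v=-3v/h-3\dot y/h^2-y/h^3
$$
and $y,\dot y,v$ start at zero. Then $\ddot y=v+\zeta$, where $\zeta$ is the difference of the two accelerations without external torque. As long as $|\dot y|\le1$, we have $|\zeta|\lesssim|\Delta|+|y|+|\dot y|$.

The vector $X=(y/h^2,\dot y/h,v)$ satisfies
$$
h\dot X=\mathcal AX+(0,\zeta,0),
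$$
where $\mathcal A$ is a fixed matrix with all eigenvalues equal to $-1$. Hence $\sup|X|\lesssim|\Delta|+h\sup|X|$ on each finite interval of this kind. For small $c$, continuation gives $|X|\lesssim|\Delta|$ throughout. Thus $|y|+|\dot y|\lesssim h|\Delta|$ and $\|f\|\lesssim|\Delta|/h$. These are at most $\nu$ and $1$, respectively, after decreasing $c$. The measurement errors $(-y,-\dot y)$ reproduce the original record. ∎

*Remark 3:* Suppose that (E) holds and gravity is uncertain, with $\Omega$ large and $\nu$ small. Theorem 4 shows that every experiment of bounded torque and velocity has worst-case gravity error at least of order $1/\Omega+\sqrt\nu$ against $\|f\|\le1$.

Theorem 3 attains this order uniformly on compact parameter sets. Use one epoch starting from rest, with $u$ constant. The energy balance bounds $L$, so $\eta$ and $\sigma$ can be fixed. Then $\|\tau\|_I\lesssim1/\delta$, and we take $\delta$ to be of order $1/\Omega+\sqrt\nu$, large enough to meet the bound $\Omega$.

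### C. Damping Control With Identified Gravity

From now on measurements are exact. In epoch $k$, use
$$
\eta_k=\eta_0(k+1)^{-2},\qquad\sigma_k=2^{-\lceil\sqrt k\rceil},\qquad\delta_k=4^{-k}, \tag{15}
$$
where $\eta_0\in(0,1]$ is arbitrary. Denote the resulting estimate by $\theta_k$. In epoch $k\ge1$, let $\hat\vartheta$ be the projection of $\theta_{k-1}$ onto the ball of radius $k$. In epoch zero, let $\hat\vartheta=0$.

A solution has *polynomial growth* if $\sup|\dot q|$ and $\|u+f\|$ on epoch $k$ are bounded by a polynomial $L_k$. For such a solution, (11) holds for all large $k$. By (12), $\theta_k$ converges to the projection of $\vartheta$ onto $\mathcal K_M^\perp$, and the restriction to the ball eventually has no effect. Thus
$$
|\theta_k-\vartheta|_M\lesssim2^{-k}\ \text{ for large }k,\qquad|\hat\vartheta(t)-\vartheta|_M\lesssim2^{-t}. \tag{16}
$$
The constants depend on the solution only through the polynomial.

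For any $\alpha>0$, the proposed controller is
$$
\tau=-\alpha\dot q+g_{\hat\vartheta}(q)+d. \tag{17}
$$
The closed loop is
$$
M\ddot q+C\dot q+\alpha\dot q=f+e,\qquad e=g[\tilde\vartheta](q)+d. \tag{18}
$$

*Theorem 5:* Suppose that (E) holds. Under (17), every initial state and admissible $f$ give a solution on $[0,\infty)$ with
$$
\sup_{q'}|g_{\hat\vartheta(t)}(q')-g_\vartheta(q')|\lesssim2^{-t},\qquad|e(t)|\lesssim(1+t)^{-2}.
$$
In free motion, $q$ converges along a path of finite length. The controller is teachable and strongly manipulable. **Consequently, a teachable controller exists if and only if inertia determines gravity.**

*Proof:* The kinetic energy in (18) has derivative $-\alpha|\dot q|^2+\dot q^T(f+e)$. Comparison for its square root gives, for some $c>0$,
$$
|\dot q(t)|\lesssim\exp(-c(t-t_0))|\dot q(t_0)|+\int_{t_0}^t\exp(-c(t-t'))|f+e|\,dt'. \tag{19}
$$
The projection ensures that $|e|\lesssim1+t$. Hence the solution is global, with $|\dot q|\lesssim1+t$ and $|\ddot q|\lesssim(1+t)^2$. On each epoch, $u=-\alpha\dot q+g_{\hat\vartheta}(q)$ then has polynomially bounded size and Lipschitz constant. So the solution has polynomial growth. The stated estimates follow from (15), (16), and (E). If $f=0$, (19) shows that $\dot q$ is integrable and tends to zero.

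For the operator (4), add $\frac12(q-q_h)^TK_P(q-q_h)$ to the kinetic energy. The derivative of the sum is at most $|w+e|^2/(4\alpha)$. Thus the solution is again global, and $q$, $\dot q$, and $\ddot q$ are polynomially bounded. So (16) applies and $e\to0$. Lemma 2, with $D=K_D+\alpha\,\mathrm{Id}$ and input $w+e$, proves teachability.

For strong manipulability, let $q_\infty$ be the limit in free motion. Choose a smooth path from $q_\infty$ to $q_h$ that starts and ends at rest, and rescale it to a motion $q_d$ on $[t_0,t_0+T]$. On this interval apply
$$
f=M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d+\alpha\dot q_d,
$$
and let $f=0$ elsewhere. Then $\|f\|_2^2=O(1/T)$. Fix $T$ so that $\|f\|_2<\epsilon$.

The bound on $e$ is uniform in $t_0$, because $\|f\|$ is uniformly bounded. As $t_0\to\infty$, continuous dependence shows that the state at $t_0+T$ tends to $(q_h,0)$. By (19), the length of the subsequent path tends to zero. ∎

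*Remark 4:* Theorem 3 concerns individual trajectories. It remains valid when the operator uses feedback or knows the probing signal, provided the variation bound holds. A mass rigidly attached to the robot follows the fast ripple and must be counted as payload. Joint elasticity and dry friction are outside the model. The constants come partly from compactness and are not explicit.

### D. Intermittent Contact

If (E) fails, the operator must sometimes let go. An *intermittent operator* is a torque
$$
f=\mathbf 1_{\mathcal S}(t)[w(t)+F(q)],
$$
where $w$ and the indicator $\mathbf 1_{\mathcal S}$ are admissible, and $F$ is smooth and periodic. Its *duty ratio* is $\limsup_{t\to\infty}|\mathcal S\cap[0,t]|/t$. The contact set $\mathcal S$ is unknown to the controller.

A controller with a causal estimate $\hat\vartheta$ *learns gravity* against a class of operators if, for every parameter, initial state, and operator in the class, a global solution exists and $g_{\hat\vartheta(t)}\to g_\vartheta$ uniformly along every such solution.

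We retain (15) and (17), but change the estimate. After computing $\theta=\theta_k$, form
$$
b_j=\frac1{\delta_k}\int_{I_j}\Big(\tau+C_\theta^T\dot q-\frac d{dt}(M_\theta\dot q)\Big)dt
$$
for each cell of that epoch. This requires no acceleration measurement. For each window $W$, let $\chi_W\in\mathcal K_g^\perp$ be the least-norm minimizer of $\sum_{I_j\subset W}|g_\chi(\bar q_j)-b_j|$. In epoch $k\ge1$, take a coordinatewise median of all earlier $\chi_W$, weighted by window length. Let $\hat\vartheta$ be its projection onto the ball of radius $k$.

*Theorem 6:* Let $0\le\varrho\le1$. Some controller learns gravity against all intermittent operators of duty ratio at most $\varrho$ if and only if (E) holds or $\varrho<1/2$. Whether or not (E) holds, the median controller gives (18) with $|e|\lesssim(1+t)^{-2}$ for every intermittent operator of duty ratio below $1/2$. It is also strongly manipulable.

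*Proof:* Intermittent torques are bounded, and $F(q)$ has variation $O(\int|\dot q|)$. The argument following (19) therefore gives polynomial growth for either estimate. Under (E), the controller of Theorem 5 thus works for every $\varrho$.

Consider the median controller and a duty ratio below $1/2$. Choose the polynomial $L_k$ to bound the Lipschitz constant of $u$ as well. Every window disjoint from $\mathcal S$ is then calm. On such a window, for large $k$,
$$
|b_j-g_\vartheta(\bar q_j)|\lesssim L_k\delta_k+L_k^2|\theta_k-\vartheta|_M.
$$
The minimizing property of $\chi_W$, (14) with $H=g$, and the first bound in (16) give
$$
|\chi_W-\vartheta|_g\lesssim\sigma_k^{-3r}L_k^22^{-k}\lesssim2^{-k/2}.
$$

The windows on which $\mathbf 1_{\mathcal S}$ is not constant have total length $O(\sum_k\sigma_k)<\infty$. Hence, for some $\beta>0$ and all large $k$, the contact-free windows in $[\beta k,k)$ occupy more than half of $[0,k)$. Each coordinate of the median lies between values from these windows. The median therefore converges exponentially to the projection of $\vartheta$ onto $\mathcal K_g^\perp$. This proves learning and the bound on $e$.

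For a single contact of fixed duration, these bounds are uniform in its starting time. The proof of strong manipulability in Theorem 5 then applies unchanged.

Finally, suppose that (E) fails and $\varrho\ge1/2$. Choose a small $\Delta\in\mathcal K_M\setminus\mathcal K_g$. For parameter $\vartheta$, apply $-g[\Delta](q)$ in odd epochs and zero in even epochs. For parameter $\vartheta+\Delta$, apply zero in odd epochs and $g[\Delta](q)$ in even epochs. Both operators have duty ratio $1/2$, and the two closed loops are identical. One estimate cannot converge to both gravitational torques. ∎

### E. Serial Manipulators

Consider a fixed-base serial arm with revolute joints and known kinematics, in a uniform gravitational field $\gamma\ne0$. All ten inertial parameters of every link are unknown. Call joint $k$ a *pivot* if axes $1,\dots,k$ have a common point. Rotations about these axes fix that point, so the property is independent of the configuration.

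*Theorem 7:*

1. If joint $k$ is not a pivot, the $k$-th component of $g[\Delta]$ vanishes for every $\Delta\in\mathcal K_M$.
2. If joint $k$ is a pivot whose axis is not always vertical, that component is not identically zero for some $\Delta\in\mathcal K_M$.

In particular, if $m\ge2$ and the first two axes are distinct lines, then (E) holds if and only if the first axis is vertical and the second does not meet it.

*Proof:* Represent $\Delta\in\mathcal K_M$ by signed mass distributions on the links. Fix a configuration, and write $\langle\cdot\rangle$ for integration against the distribution on links $k,\dots,m$. Let $X_j$ be the velocity field of a unit rotation about axis $j$. The $k$-th component of $g[\Delta]$ is $-\gamma\cdot\langle X_k\rangle$. We show that $\langle X_k\rangle\ne0$ forces joint $k$ to be a pivot.

For $j<k$, choose Cartesian coordinates $(x,y,z)$ with the $z$-axis along axis $k$ and the $x$-axis along a common normal of the two axes. Axis $j$ then passes through $(-a,0,0)$ with direction $(0,\sin\beta,\cos\beta)$. Thus
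$$
X_k=(-y,x,0),\qquad X_j=\big(z\sin\beta-y\cos\beta,\ (x+a)\cos\beta,\ -(x+a)\sin\beta\big).
$$
The $(j,k)$ entry of $M[\Delta]$ is $\langle X_j\cdot X_k\rangle$. The $(j,j)$ entry is $\langle|X_j|^2\rangle$ plus a term independent of $q_k$. Both entries vanish identically.

A half turn of joint $k$ replaces $(x,y)$ by $(-x,-y)$ in the distribution. The odd parts of the two entries must therefore vanish. For every $q_k$, this gives
$$
a\cos\beta\,\langle x\rangle=\sin\beta\,\langle yz\rangle,\qquad
a\langle x\rangle=\sin\beta\cos\beta\,\langle yz\rangle. \tag{20}
$$
Since $\langle X_k\rangle\ne0$, some value of $q_k$ has $\langle x\rangle\ne0$. Equations (20) imply $a\sin^2\beta=0$. If $\sin\beta=0$, the second equation also gives $a=0$. So $a=0$ in all cases.

Thus axis $j$ either coincides with axis $k$ or crosses it at the origin. In the latter case, (20) gives $\langle yz\rangle=0$ for every $q_k$, and hence $\langle xz\rangle=0$ as well. Moving the origin by $\ell$ along axis $k$ changes $(\langle xz\rangle,\langle yz\rangle)$ by $-\ell(\langle x\rangle,\langle y\rangle)$. At most one point of the axis can therefore make this pair vanish. All earlier axes that cross axis $k$ do so at that point. This proves the first claim.

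For the second claim, let $o$ be the common point, which is fixed in space. Add masses $+1$ and $-1$ to link $k$ at $o+b$ and $o-b$. These points always have equal speeds, so the kinetic energy is unchanged. If $e_k$ is the direction of axis $k$, the gravitational torque at that joint changes by $-2\gamma\cdot(e_k\times b)$. This is nonzero for suitable $b$ whenever the axis is not vertical.

Finally, joint 1 is always a pivot, and it carries no gravitational torque if its axis is vertical. If the second axis meets a vertical first axis, joint 2 is a nonvertical pivot. If it does not, no later joint is a pivot. ∎

## V. Networked Lagrangian Systems

Consider $n$ systems of the form (1), with possibly different models, on a jointly rooted network. The delays $T_{ij}\ge0$ are unknown admissible signals, so jumps are allowed. Periodic sample-and-hold at the receiver turns any bounded delay into a delay of this kind. Signals are extended to negative times by their initial values.

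We keep the reference dynamics of [1]:
$$
\dot z_i=-\alpha\dot q_i+\lambda_{\mathcal M}s_i-\sum_jw_{ij}(t)[\xi_i-\xi_j(t-T_{ij})], \tag{21}
$$
where $\xi_i=\dot q_i+\alpha q_i$ and $s_i=\dot q_i-z_i$. Each system runs the estimator of Sec. IV-C and applies
$$
\tau_i=-Ks_i+M_{\hat\vartheta_i}\dot z_i+C_{\hat\vartheta_i}z_i+g_{\hat\vartheta_i}-\frac{N_i^2}{(1+t)^2}s_i+d_i, \tag{22}
$$
with $N_i^2=1+|\dot z_i|^2+|\dot q_i|^2|z_i|^2$. The decaying nonlinear damping term, of the type used in [17], limits growth before the estimate becomes accurate.

*Theorem 8:* Suppose that each system satisfies (E) and each $f_i$ is admissible. Then the solution is global, and
$$
M_i\dot s_i+C_is_i+Ks_i=f_i+e_i,\qquad|e_i(t)|\lesssim(1+t)^{-2}. \tag{23}
$$
Thus the closed-loop equations of [1] with exactly known parameters are recovered, up to an integrable torque. In free motion, all velocities tend to zero and all positions converge to one constant.

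*Proof:* The equation in (23) holds with
$$
e_i=Y_i\tilde\vartheta_i-(1+t)^{-2}N_i^2s_i+d_i.
$$
By (E), $|Y_i\tilde\vartheta_i|\lesssim N_i|\tilde\vartheta_i|_M$. Completing squares gives
$$
\frac d{dt}(s_i^TM_is_i)+s_i^TKs_i\lesssim1+(1+t)^2|\tilde\vartheta_i|_M^2. \tag{24}
$$
Since $|\tilde\vartheta_i|\lesssim1+t$, we obtain $|s_i|\lesssim(1+t)^2$.

The variables $y_i=\xi_i-s_i=z_i+\alpha q_i$ satisfy (3), with
$$
\zeta_i=\lambda_{\mathcal M}s_i-\sum_jw_{ij}[s_i-s_j(t-T_{ij})].
$$
Lemma 3 bounds $y_i$, and hence $\xi_i$, polynomially. The relation $\dot q_i=-\alpha q_i+\xi_i$, together with (21), (22), and (1), then bounds $q_i,\dot q_i,z_i,\dot z_i$, and $\ddot q_i$ polynomially. In particular, the solution is global.

The Lipschitz constant of $\xi_j$ on $[0,t]$ is now polynomially bounded. As the delays and weights are admissible, the variation of $\dot z_i$ per epoch is polynomially bounded too. The same follows for $u_i=\tau_i-d_i$. Hence (16) applies to every system.

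Returning to (24), we find that $s_i$ is bounded. Lemma 3 then shows that $\dot y_i$ is bounded. Since
$$
\dot z_i=-\alpha z_i+\dot y_i-\alpha s_i,
$$
the signals $z_i,\dot z_i,\dot q_i$, and $N_i$ are bounded. This proves the estimate in (23).

If all $f_i$ vanish, the energy argument for (19), applied to (23), shows that $s_i$ is integrable and tends to zero. By Lemma 3, the $y_i$, and hence the $\xi_i$, have a common limit $\xi_\infty$. Thus $q_i\to\xi_\infty/\alpha$ and $\dot q_i\to0$. ∎

## VI. Application to Bilateral Teleoperation

Take $n=2$ and $w_{12}=w_{21}=\lambda>0$. A solution with admissible external torques *settles* if $q_i\to q_i^*$, $\dot q_i\to0$, and $f_i\to f_i^*$. Static torque reflection is *exact* if $f_1^*=-f_2^*$.

*Theorem 9:* If both robots satisfy (E) and the delays are admissible, every settling solution under (21), (22) satisfies
$$
f_1^*=-f_2^*=\frac{\lambda\alpha}{\lambda_{\mathcal M}}K(q_1^*-q_2^*). \tag{25}
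$$
Conversely, suppose that $g[\Delta](q_1^*)\ne0$ for some $\Delta\in\mathcal K_M$ of the first robot. Then no controller that admits a solution settling at $q_1^*$ gives exact reflection on all settling solutions for all parameters. The same holds for the second robot.

*Proof:* Equation (21) reads
$$
\dot z_1=-\lambda_{\mathcal M}z_1+(\lambda_{\mathcal M}-\alpha)\dot q_1-\lambda[\xi_1-\xi_2(t-T_{12})].
$$
Along a settling solution, it follows that $s_1\to(\lambda\alpha/\lambda_{\mathcal M})(q_1^*-q_2^*)$. By (23), $\dot s_1$ has a limit, which must be zero. Thus $f_1^*=K\lim s_1$. The same argument for the second robot proves (25).

For the converse, scale $\Delta$ so that the changed parameter stays in $\Theta$. By (5), the same motion is a settling solution for that parameter, with $f_1^*$ replaced by $f_1^*+g[\Delta](q_1^*)$ and $f_2^*$ unchanged. Reflection cannot be exact in both cases. ∎

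*Remark 5:* Formula (25) removes the gravity error terms of [1] without a force sensor or a contact-free calibration. As in [1], it describes solutions that settle. We do not claim that the teleoperator is stable with every environment.

## VII. Examples

The following examples are analytical; no simulations or experiments are reported.

### A. An Arm With a Shoulder Offset

Let the first axis be vertical and the second horizontal, at distance $a>0$. In the coordinates of Theorem 7, with the $y$-axis upward, we have $|X_1|^2=z^2+(x+a)^2$ and $g_2=|\gamma|\langle x\rangle$. For any number of links and any mass distribution,
$$
g_2(q)=\frac{|\gamma|}{4a}\big[M_{11}(q_1,q_2,\dots)-M_{11}(q_1,q_2+\pi,\dots)\big].
$$
The weight carried by the shoulder can thus be read from the inertia about the base axis. At $a=0$, that information disappears, and no teachable controller exists when all inertial parameters are unknown.

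### B. A Two-Link Arm in a Vertical Plane

The shoulder is a horizontal pivot, while the elbow is not a pivot. By (16) and Theorem 7, controller (17) recovers the gravitational torque at the elbow during permanent contact. No controller can guarantee this at the shoulder. By Theorem 6, both torques can be learned against intermittent operators of duty ratio below one half.

### C. An Unknown Payload

Suppose that the arm is known and that its end-effector Jacobian $\mathcal J$ has rank six at some configuration. A change $G_\Delta$ in the payload's spatial inertia gives $M[\Delta]=\mathcal J^TG_\Delta\mathcal J$. This vanishes identically only if $G_\Delta=0$. Condition (E) therefore holds for every shoulder geometry, and the payload can be identified while the operator guides the arm.

## VIII. Conclusion

For rigid systems with Properties 1–3, exact measurements, and operator torques of bounded size and variation, sensorless teaching is possible precisely when inertia determines gravity. For a fully uncertain revolute arm with distinct first two axes, those two axes alone decide the question. When the condition holds, vanishing probing recovers exact gravity compensation asymptotically, including in the delayed networks and teleoperators considered above. Exact recovery needs unbounded bandwidth, and the loss under finite bandwidth and measurement error has been determined up to constants. When the condition fails, the duty-ratio threshold for learning gravity is one half. Explicit constants and extensions to elastic joints and dry friction remain open.
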